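# A Short Proof of the Worst-Case Expectation Formula under $L^1$ Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Jiang and Guan that the worst-case expected cost over an $L^1$-ball of probability densities is a convex combination of the conditional value-at-risk (CVaR) and the essential supremum of the cost. We measure the cost from its value-at-risk. The upper bound then follows by integrating one pointwise inequality, and an explicit family of densities shows that it is sharp. The proof starts from the definition of CVaR and uses no duality theorem, no dual representation of CVaR, and no decomposition of the ball. It covers every positive radius, every real-valued measurable cost, and every semifinite reference measure, including the Lebesgue and counting measures. At radius zero, the formula is immediate whenever the nominal expectation exists.

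*Key words:* stochastic optimization; distributional ambiguity; total variation distance; conditional value-at-risk

# 1 Introduction

A two-stage stochastic program chooses a decision $x \in X$ before a random vector $\xi$ is observed, and then pays a recourse cost $Q(x,\xi)$. When only an estimate $\mathbb{P}_0$ of the distribution of $\xi$ is available, Jiang and Guan [8] proposed the risk-averse model

$$\text{(RTSP)} \qquad \min_{x \in X}\ c^\top x + \sup_{\mathbb{P} \in \mathcal{D}} \mathbb{E}_{\mathbb{P}}[Q(x,\xi)],$$

where $\mathcal{D}$ consists of the distributions whose densities lie within $L^1$-distance $d$ of the density of $\mathbb{P}_0$. Their main result [8, Theorem 1] evaluates the inner supremum for a general cost. For $d<2$, it equals $1-d/2$ times the CVaR at level $d/2$, plus $d/2$ times the essential supremum. For $d \ge 2$, it equals the essential supremum. Their convergence analysis and solution algorithm both build on this formula.

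Several proofs of the formula and its variants are known. One line of work relies on convex duality. In [8], the Lagrangian dual is formed, the maximization is moved inside the integral, and two multipliers are eliminated in turn. In [13] and [9, Proposition 6.13], the formula is derived from duality for $\phi$-divergences. A second line treats distributions with finite support (see, e.g., [3], [11], and the exchange argument in [5]). A related formula for Lévy–Prokhorov balls appears in [2].

The simplest general proof that we know of is that of Chen, Berrett, Damoulas, and Caprio [4, Appendix B.4]. It combines three results: a decomposition of two nearby distributions into a common part and two remainders [1, Proposition 2], the worst-case expectation over a contamination set, and the dual representation of CVaR [6, Theorem 4.52]. The last of these is itself the solution of a worst-case expectation problem.

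In this paper, we show that all three can be bypassed. The ingredients we use are known. The extremal densities are essentially those of [8, Proposition 1], and splitting the mass at a threshold goes back to the Neyman–Pearson lemma [10]. Bounding a change in expectation by the total variation distance times the oscillation of the cost is classical (see, e.g., [3, Section III]). Truncated costs arise in the dual problems of robust dynamic programming [7]. Our contribution is the direct argument that results from truncating at the value-at-risk:

- We prove the theorem of [8] from the definitions, for a real-valued measurable cost and a semifinite reference measure. The upper bound is the single inequality (7) below.
- The same argument covers continuous and discrete distributions, atoms at the value-at-risk, and, for $d>0$, costs that are unbounded or not integrable.
- We recover the minimization form used to solve RTSP, for $0<d<2$ and costs essentially bounded above. We also recover the version without a reference measure that is treated in [4] and [9].

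Section 2 contains the definitions, the proof, and these two consequences. Section 3 concludes.

# 2 Worst-Case Expectation with Distributional Ambiguity

In this section, we fix the setting (Section 2.1) and then prove the formula (Section 2.2). We work on a measure space $(\Omega,\mathcal{F},\mu)$ with a fixed decision $x$, and we make two assumptions:

**(A1)** The measure $\mu$ is semifinite, i.e., every set of positive measure contains a measurable set of finite positive measure.

**(A2)** The cost $g := g(x,\cdot)$ is a measurable function from $\Omega$ to $\mathbb{R}$.

Assumption (A1) holds for the Lebesgue measure and for the counting measure, which are the settings of Theorem 1 and Remark 3 in [8], respectively. All integrals are over $\Omega$ with respect to $\mu$, and $t^+ := \max\{t,0\}$.

## 2.1 Confidence Set and Risk Measures

A density is a measurable function $f \ge 0$ with $\int f = 1$. We identify a distribution with its density. Given a distribution $\mathbb{P}_0$ with density $f_0$ and a radius $d \ge 0$, the confidence set is

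$$\mathcal{D} := \Big\{ f \text{ a density} : \int |f-f_0| \le d \Big\}.$$

We denote the essential supremum of the cost by

$$m := \inf\{a \in \mathbb{R} : \mu\{g>a\}=0\} \in (-\infty,+\infty],$$

so that $g \le m$ almost everywhere. For $\varepsilon \in (0,1)$, the value-at-risk $v := \inf\{t : \mathbb{P}_0\{g \le t\} \ge \varepsilon\}$ is finite, and the continuity of $\mathbb{P}_0$ along monotone sequences of events gives

$$\mathbb{P}_0\{g>v\} \le 1-\varepsilon \le \mathbb{P}_0\{g \ge v\}. \tag{1}$$

As in [12] and [8, (14)–(15)], CVaR is the mean of the upper tail of mass $1-\varepsilon$. This tail consists of the event $\{g>v\}$ together with mass $1-\varepsilon-\mathbb{P}_0\{g>v\}$ at the value $v$. Collecting the terms in $v$, the definition reads

$$(1-\varepsilon)\,\mathrm{CVaR}^{\mathbb{P}_0}_{\varepsilon}[g] = (1-\varepsilon)\,v + \int (g-v)^+ f_0. \tag{2}$$

As usual, $\mathrm{CVaR}^{\mathbb{P}_0}_0[g] := \mathbb{E}_{\mathbb{P}_0}[g]$ and $0\cdot\infty := 0$. Expectations may be infinite, and suprema range over the distributions under which the expectation is defined (see Remark 3).

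## 2.2 Equivalent Reformulation

We now state the theorem and give its proof.

**Theorem 1 (Jiang and Guan [8])** *Assume (A1) and (A2). If $d \in (0,2)$, then*

$$\sup_{\mathbb{P}\in\mathcal{D}} \mathbb{E}_{\mathbb{P}}[g] = (1-d/2)\,\mathrm{CVaR}^{\mathbb{P}_0}_{d/2}[g] + (d/2)\,m. \tag{3}$$

*The same holds for $d=0$ whenever $\mathbb{E}_{\mathbb{P}_0}[g]$ is defined. If $d \ge 2$, then $\sup_{\mathbb{P}\in\mathcal{D}} \mathbb{E}_{\mathbb{P}}[g] = m$.*

*Proof:* For each real $a<m$, Assumption (A1) provides a set $A \subseteq \{g>a\}$ with $0<\mu(A)<\infty$. The density $k_a := \mathbf{1}_A/\mu(A)$ satisfies

$$\int g\,k_a \ge a. \tag{4}$$

If $d \ge 2$, then $\mathcal{D}$ contains every density, so the claim follows from $g \le m$ a.e. and (4). If $d=0$, then $\mathcal{D}=\{\mathbb{P}_0\}$ and there is nothing to prove.

Now let $\varepsilon := d/2 \in (0,1)$. Adding a constant to $g$ adds that constant to $v$ and to both sides of (3), so we may assume $v=0$. Then (1) reads

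$$\mathbb{P}_0\{g>0\} \le 1-\varepsilon \le \mathbb{P}_0\{g \ge 0\}, \tag{5}$$

and in particular $m \ge 0$. By (2), the claim becomes

$$\sup_{f\in\mathcal{D}} \int g f = \int g^+ f_0 + \varepsilon m. \tag{6}$$

*Upper bound.* We may assume $m<\infty$. Let $f \in \mathcal{D}$. Since $0 \le g^+ \le m$ a.e.,

$$g f \ \le\ g^+ f_0 + g^+(f-f_0) \ \le\ g^+ f_0 + m\,(f-f_0)^+ \quad \text{a.e.} \tag{7}$$

Since $\int (f-f_0)=0$, we have $\int (f-f_0)^+ = \frac12\int|f-f_0| \le \varepsilon$. Integrating (7) gives "$\le$" in (6).

*Lower bound.* By (5), there is a $\theta \in [0,1]$ such that $h := (\mathbf{1}_{\{g>0\}} + \theta\,\mathbf{1}_{\{g=0\}})f_0$ has integral $1-\varepsilon$. Note that $0 \le h \le f_0$ and $gh = g^+f_0$. For $a<m$, the density $f_a := h+\varepsilon k_a$ satisfies

$$\int |f_a-f_0| \le \int (f_0-h) + \varepsilon = d \qquad\text{and}\qquad \int g f_a \ge \int g^+ f_0 + \varepsilon a,$$

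where the last inequality is due to (4). Letting $a \uparrow m$ gives "$\ge$" in (6). ∎

**Remark 1** *The classical oscillation bound is generally not sharp for $g$, because $\mathbb{P}_0$ may have less than $\varepsilon$ of its mass at the lowest cost. After $g$ is replaced by $\max\{g,v\}$, the lowest cost carries mass at least $\varepsilon$, and the bound becomes sharp. The replacement does not change the supremum, because $h$ discards all the mass below $v$.*

**Remark 2** *In the route of [4], the mass retained from $\mathbb{P}_0$ and the mass added to it are optimized separately, and the dual representation of CVaR solves the first problem. Inequality (7) bounds both contributions at once and never identifies the retained mass. Thus we do not need to prove that $h$ is optimal for any auxiliary problem.*

**Remark 3** *For $d>0$, the treatment of undefined expectations is immaterial. If $m<\infty$, every expectation is defined in $[-\infty,\infty)$. If $m=\infty$, the densities $k_a$ and $f_a$ in the proof already make the supremum $+\infty$, and $g$ is bounded below on the set where each of them is positive.*

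The upper bound in the proof does not use the choice of threshold. Letting the threshold vary gives the form that turns RTSP into a single minimization over $(x,\zeta)$, as in [8, Proposition 2]. We obtain it without invoking the minimization formula for CVaR in [12].

**Proposition 1** *Assume (A1), (A2), $d\in(0,2)$, and $m<\infty$. Then*

$$\sup_{\mathbb{P}\in\mathcal{D}} \mathbb{E}_{\mathbb{P}}[g] = \min_{\zeta\in\mathbb{R}} \Big\{ (1-d/2)\,\zeta + \int (g-\zeta)^+ f_0 + (d/2)\,m \Big\}.$$

*Proof:* The argument is in Appendix A. ∎

Finally, the freedom to choose $\mu$ yields the version in which the competing distributions need not have densities.

**Proposition 2** *Let $\mathbb{P}_0$ be a probability measure on a measurable space $(\Omega,\mathcal{F})$, let $g$ satisfy (A2), and let $\varepsilon\in(0,1)$. Let $\mathcal{B}$ be the set of all probability measures $\mathbb{P}$ with $\sup_{E\in\mathcal{F}}|\mathbb{P}(E)-\mathbb{P}_0(E)| \le \varepsilon$. Then*

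$$\sup_{\mathbb{P}\in\mathcal{B}} \mathbb{E}_{\mathbb{P}}[g] = (1-\varepsilon)\,\mathrm{CVaR}^{\mathbb{P}_0}_{\varepsilon}[g] + \varepsilon \sup_{\xi\in\Omega} g(\xi).$$

*Proof:* The argument is in Appendix B. ∎

# 3 Conclusions

In this paper, we reproved the worst-case expectation formula of Jiang and Guan for real-valued measurable costs and semifinite reference measures. Once the value-at-risk is taken as the origin, the CVaR term is the expected positive part of the cost. One pointwise inequality and one family of densities then give matching bounds, for continuous and discrete distributions alike.

## Appendix A Proof of Proposition 1

*Proof:* Let $\varepsilon := d/2$, and let $\Phi(\zeta)$ denote the expression in braces. By (2) and Theorem 1, $\Phi(v)$ equals the supremum. It remains to show that $\mathbb{E}_{\mathbb{P}}[g] \le \Phi(\zeta)$ for all $\mathbb{P}\in\mathcal{D}$ and $\zeta\in\mathbb{R}$.

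If $\zeta \le m$, then $0 \le (g-\zeta)^+ \le m-\zeta$ a.e., so (7) holds with $g-\zeta$ and $m-\zeta$ in place of $g$ and $m$. Integrating it gives

$$\mathbb{E}_{\mathbb{P}}[g] \le \zeta + \int (g-\zeta)^+f_0 + \varepsilon(m-\zeta) = \Phi(\zeta).$$

If $\zeta>m$, then $\Phi(\zeta) = (1-\varepsilon)\zeta+\varepsilon m > m \ge \mathbb{E}_{\mathbb{P}}[g]$. ∎

## Appendix B Proof of Proposition 2

*Proof:* For a probability measure $\nu$ on $(\Omega,\mathcal{F})$, let $\mathcal{D}_\nu$ and $m_\nu$ denote the confidence set of radius $2\varepsilon$ and the essential supremum of $g$ for the finite reference measure $\mu=\mathbb{P}_0+\nu$. By the Radon–Nikodym theorem, both $\mathbb{P}_0$ and $\nu$ have densities with respect to $\mu$.

For distributions with densities $f$ and $f_0$, we have $\sup_E|\mathbb{P}(E)-\mathbb{P}_0(E)| = \frac12\int|f-f_0|$. Hence $\mathcal{D}_\nu\subseteq\mathcal{B}$ for every $\nu$, and each $\mathbb{P}\in\mathcal{B}$ belongs to $\mathcal{D}_{\mathbb{P}}$. Therefore $\mathcal{B}=\bigcup_\nu \mathcal{D}_\nu$. Since CVaR does not depend on $\nu$, Theorem 1 gives

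$$\sup_{\mathbb{P}\in\mathcal{B}}\mathbb{E}_{\mathbb{P}}[g] = (1-\varepsilon)\,\mathrm{CVaR}^{\mathbb{P}_0}_{\varepsilon}[g] + \varepsilon\sup_\nu m_\nu.$$

Finally, $m_\nu \le \sup_\Omega g$ for every $\nu$, and $m_\nu \ge g(\xi)$ when $\nu$ is the point mass at $\xi$. Thus $\sup_\nu m_\nu = \sup_\Omega g$. ∎
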